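# Fine-Tuning can Erase the Out-of-Distribution Benefit of Pretraining in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2022a) found that fine-tuning a whole pretrained network can be less accurate out-of-distribution (OOD) than training only its head. They proved an error lower bound for two-layer linear networks. They left open what happens in nonlinear networks, and whether linear probing then fine-tuning (LP-FT) works with imperfect features.

Our main result is that in high dimension the loss of OOD accuracy is total. Fix a bias-free ReLU network of any depth and width, fix any training set, and fine-tune from a zero head. As the input dimension grows, the network becomes insensitive to every direction outside the span of the training data. On isotropic Gaussian OOD data it is then no better than a constant, even if the features are perfect and linear probing is exact. This holds for polynomially long training, and at all times under weight decay. The proof uses tame geometry and does not assume that training converges.

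In fixed dimension we give an explicit lower bound valid at all times. Among tame Lipschitz activations, such a bound holds exactly for the leaky ReLUs. Finally, for every tame architecture, LP-FT from good features reaches zero in-distribution error, with an OOD error that vanishes with the feature error.

## 1 Introduction

A pretrained network can be adapted by training a new head on frozen features (linear probing, LP) or by training every parameter (fine-tuning, FT). In experiments on ten distribution shifts, Kumar et al. (2022a) found that FT usually wins in-distribution (ID) and loses OOD. Running LP before FT usually did best on both.

Their explanation is that FT changes the features along the training data and leaves other directions untouched. For two-layer linear networks with $k$ features, they turned this into a lower bound of order $1/k$ on the OOD error. They analyzed LP-FT only with perfect features, where its second stage does nothing.

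Does the explanation survive in deep nonlinear networks, and how much can be lost? We give three answers.

1. **Everything outside the training span can be lost** (Theorem 3.2). In high dimension, a deep ReLU network fine-tuned from a zero head behaves like a function of the projection of its input onto the training span. This holds for all labels and however good the features are.
2. **Permanent distortion depends on the activation** (Theorem 3.4 and Corollary 3.8). For leaky ReLUs, the OOD error is bounded below at all times and at every depth. For every other tame Lipschitz activation, including tanh and GELU, there are nondegenerate problems on which FT restores the features exactly.
3. **LP-FT works with imperfect features** (Theorem 3.9). This result allows biases, normalization and attention.

**Technical challenges.** The main theorem concerns a nonconvex, nonsmooth flow that may stall or diverge, and in which the ID features can grow without bound. The usual ways of controlling such a flow need a Polyak–Łojasiewicz inequality or a Jacobian of constant rank. Neither is available at a zero head with arbitrary data. We use instead that a tame function has almost no radial slope at distant points where its scaled gradient is bounded. Together with energy dissipation, this controls the norm of the first layer without locating the trajectory.

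**Algorithmic implications.** In the regime of the main theorem, neither early stopping nor weight decay helps. In fixed dimension, multiplying the head's learning rate by $\eta$ brings the best OOD error along the trajectory to $\Theta(\eta^{-2})$, which is never zero. With perfect features, probing first gives zero error.

## 2 Setup

**Task and evaluation.** For a predictor $f_\theta:\mathbb R^d\to\mathbb R$ and a loss $\ell\ge0$, let
$$L_{\rm id}(\theta)=\mathbb E_{P_{\rm id}}\,\ell(f_\theta(x),y),\qquad L_{\rm ood}(\theta)=\mathbb E_{P_{\rm ood}}(f_\theta(x)-y)^2 .$$
Training minimizes $L_{\rm id}$. The distribution $P_{\rm id}$ can be a population or the empirical distribution of a sample. We do not study the gap between the two. Unmarked norms are Euclidean or Frobenius.

**Models.** We write
$$f_\theta(x)=v^\top g_\psi(Bx),\qquad \theta=(B,\psi,v),$$
with first layer $B\in\mathbb R^{k\times d}$, *trunk* $g_\psi$ and head $v$. The trunk is *homogeneous* if $g_\psi(cz)=c\,g_\psi(z)$ for all $c>0$.

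A *leaky ReLU* is any nonzero function $\alpha\max(z,0)+\alpha'\min(z,0)$. Trunks built from leaky ReLUs, bias-free linear or convolutional layers, max or average pooling, and skip connections are homogeneous. An *MLP* is a network $v^\top\sigma(W_D\cdots\sigma(W_1x))$ with $W_1=B$.

**Tameness.** A set or function is *tame* if it is definable in a fixed o-minimal structure. We take one containing the restricted analytic functions, $\exp$ and $\operatorname{erf}$ (Speissegger, 1999). Throughout, $(\psi,z)\mapsto g_\psi(z)$ and $L_{\rm id}$ are assumed tame and locally Lipschitz.

On a finite sample, this holds for the squared and logistic losses and for networks built from ReLU, GELU, tanh, softmax and LayerNorm with a positive stabilizer. For ReLU networks and squared loss, both maps are semialgebraic.

The assumption also holds for the population squared loss between two bias-free ReLU networks on Gaussian inputs. By homogeneity, that loss is a multiple of an integral over a ball. It is therefore a volume in a semialgebraic family, and such volumes are tame (Comte et al., 2000).

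## 3 Theory: fine-tuning erases the benefit of pretrained features

Section 3.2 gives the lower bounds for FT. Section 3.3 determines the activations for which distortion is permanent, and Section 3.4 treats LP-FT. All proofs are in Appendix A.

### 3.1 Nonlinear overparameterized setting

**Training data.** The ID inputs lie in a subspace $S\subset\mathbb R^d$ of dimension $m$. We write $\Pi_S$ and $\Pi_\perp$ for the projections onto $S$ and $S^\perp$.

**Pretrained features.** Pretraining provides $(B_0,\psi_0)$. As in Kumar et al. (2022a), $B_0$ has orthonormal rows.

**Training methods.** An FT trajectory is any absolutely continuous solution of
$$\dot\theta\in-D_\eta\,\partial L_{\rm id}(\theta)-\lambda\theta,\qquad \theta(0)=(B_0,\psi_0,v_0).\tag{3.1}$$
Here $\partial$ is the Clarke subdifferential, $\lambda\ge0$ is the weight decay, and $D_\eta$ multiplies the head coordinates by $\eta>0$. Unless stated otherwise, $\eta=1$ and $\lambda=0$. Our results hold for every solution, and we abbreviate $f_t=f_{\theta(t)}$.

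LP runs gradient flow on $v$ alone. LP-FT starts (3.1) from the limit of LP.

**Assumption 3.1 (high-dimensional inputs).** Fix $k$, $m$, the trunk architecture, the loss, and a distribution of pairs $(z,y)$ with $z\in\mathbb R^m$. In dimension $d$, the ID examples are $(\sqrt d\,Fz,\,y)$, where the columns of $F\in\mathbb R^{d\times m}$ are an orthonormal basis of $S$. The quantities $U_0=\sqrt d\,B_0F$, $\psi_0$ and $v_0$ stay bounded as $d\to\infty$.

The factor $\sqrt d$ is the norm of an input whose coordinates have size one. For uniformly random $S$ we have $\mathbb E\|U_0\|^2=km$, so a bounded $U_0$ is the typical case. For homogeneous networks and squared loss, the factor $\sqrt d$ only sets the units of labels and time.

### 3.2 Fine-tuning ignores unseen directions

#### 3.2.1 Key intuitions

*1. The head controls the response to unseen directions.* The loss gradient never changes $B\Pi_\perp$. So as long as the trunk stays bounded, the network can respond to $\Pi_\perp x$ only if its head has appreciable size.

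*2. The head grows only if the first layer does.* In a homogeneous network, $\|B\Pi_S\|^2-\|v\|^2$ is conserved (Du et al., 2018).

For example, take one ReLU neuron and one example $x=\sqrt d\,e_1$, $y=1$. Put $u=Bx$ and start from $u=1$, $v=0$. LP learns the correct head $v=1$. FT keeps $u^2=1+dv^2$ and converges to $uv=1$, so $v\le d^{-1/4}$ throughout. Its ID error tends to zero, but its predictions on $S^\perp$ are too small by a factor of at least $d^{1/4}$.

*3. The first layer cannot grow enough.* In general, the head reaches constant size only if $U=\sqrt d\,BF$ reaches size $\sqrt d$. In the example, the loss rules this out. In a larger network it does not, because large terms can cancel. Excluding such growth for all networks and all data is the main step of the proof.

#### 3.2.2 General result in high dimension

**Theorem 3.2.** *Let Assumption 3.1 hold, fix $\lambda\ge0$ and $T<\infty$, and let $d\to\infty$.*

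*(a) For every architecture, $\sup_{t\le T}\|B(t)\Pi_S\|\to0$.*

*(b) If the trunk is homogeneous, then $\sup_{t\le T}\|v(t)\|^2\le\|v_0\|^2+o(1)$. If also $v_0\to0$, there are numbers $\zeta_d\to0$ such that*
$$|f_t(x)-f_t(\Pi_Sx)|\le\zeta_d\,\|B_0\Pi_\perp x\|\qquad\text{for all }x\in\mathbb R^d,\ t\le T.\tag{3.2}$$
*When $\lambda>0$, we may take $T=\infty$ in (3.2).*

*(c) Suppose the trunk is homogeneous, $v_0=0$, and both the trunk and $L_{\rm id}$ are semialgebraic. Then there is $\gamma>0$ such that, for large $d$, (3.2) holds with $T=d^{\gamma}$ and $\zeta_d=d^{-\gamma}$.*

**Corollary 3.3.** *In each case where (3.2) holds, and for any OOD distributions with $\mathbb E\|B_0\Pi_\perp x\|^2=O(1)$,*
$$\inf_{t\le T}\sqrt{L_{\rm ood}(\theta(t))}\ \ge\ \sqrt{\mathbb E\operatorname{Var}(y\mid\Pi_Sx)}-o(1).$$
*In particular, let $y=v_\star^\top g_{\psi_\star}(B_\star x)$ both ID and OOD, where $B_\star$ has orthonormal rows and $\sqrt d\,B_\star F$, $\psi_\star$, $v_\star$ are fixed. Let the OOD inputs be $\mathcal N(0,I_d)$. Then*
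$$\inf_{t\le T}L_{\rm ood}(\theta(t))\ \ge\ \operatorname{Var}(y)-o(1).$$
*Suppose further that $\ell$ is the squared loss, $(B_0,\psi_0)=(B_\star,\psi_\star)$, and the ID second moment of the features has smallest eigenvalue $\mu>0$. Then LP at time $t$ has OOD error at most $Ce^{-4\mu t}$, with $C$ and $\mu$ independent of $d$.*

**Proof sketch.** Write $L_{\rm id}=\Phi(U,\psi,v)$, where $\Phi$ does not depend on $d$. The growth rate of $\|B\Pi_S\|^2$ is at most $-2\langle U,\nabla_U\Phi\rangle$. Times at which the parameters move quickly contribute little to this growth, since the total dissipation is bounded.

At all other times, $\|U\|\|\nabla_U\Phi\|$ and $\nabla_{\psi,v}\Phi$ are bounded. At such points $\langle U,\nabla_U\Phi\rangle\to0$ as $\|U\|\to\infty$. Otherwise, tameness would give a curve of such points along which $\Phi$ is bounded and yet changes like $\log\|U\|$. This proves (a), and the conservation law transfers the bound to the head.

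**Interpretation.** *Size of the failure.* The variance of $y$ is the error of the best constant predictor. So with perfect features, LP is exact in the limit while FT extracts no OOD signal.

*Training time.* LP converges in constant time, so the window in (c) is polynomially longer than LP needs. A run stopped when $\|\dot\theta\|$ falls below a tolerance $\tau$ ends by time $O(\tau^{-2})$. For $\lambda=0$, some limit on time is needed in (3.2): with logistic loss, $v\to\infty$ in the example above.

*The head.* A zero head is a standard choice (Dosovitskiy et al., 2021). For other heads, (b) says that FT cannot increase the head's norm, however large a head the task needs.

#### 3.2.3 An explicit bound for every dimension and all times

Now fix $d$. Under $P_{\rm ood}$, let $x\sim\mathcal N(0,I_d)$ and $y=h_\star(B_\star x)$, where $h_\star$ is Lipschitz and $B_\star$ has orthonormal rows. With $z\sim\mathcal N(0,I_k)$, define
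$$V_\star=\operatorname{Var}h_\star(z),\qquad I_\star=\min_{\|u\|=1}\mathbb E\operatorname{Var}\big(h_\star(z)\,\big|\,z-uu^\top z\big).$$
The *minimum influence* $I_\star$ is positive exactly when $h_\star$ is not constant along any direction. Linear targets with $k>1$ have $I_\star=0$, so the next theorem complements that of Kumar et al. (2022a).

Let $c$ be the $k$-th singular value of $B_0\Pi_\perp$. This is the cosine of the largest principal angle that appears in their bound. Put $a=\|B_0\Pi_S\|$ and $\epsilon=\|B_0-B_\star\|_{\rm op}$, and for $G\ge-a^2$ set
$$\delta(G)=\frac{|\sqrt{a^2+G}-a|}{\sqrt k},\qquad \beta(G)=\sqrt{I_\star}\left(\frac{c\,\delta(G)}{1+\delta(G)}-\epsilon\right).$$

**Theorem 3.4.** *Let the trunk be homogeneous and $c>0$. For any ID data in $S$, any loss, any $\eta>0$ and all $t\ge0$,*
$$\sqrt{L_{\rm ood}(\theta(t))}\ \ge\ \beta\!\left(\frac{\|v(t)\|^2-\|v_0\|^2}{\eta}\right).\tag{3.3}$$
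*For a leaky ReLU MLP, let $\Lambda_0=\prod_{l=1}^D\operatorname{Lip}(\sigma)\sqrt{\|W_l(0)\|^2+1}$. If $\|v_0\|\le\sqrt{V_\star}/(4\Lambda_0)$, then for all $t\ge0$,*
$$\sqrt{L_{\rm ood}(\theta(t))}\ \ge\ \min\left\{\tfrac12\sqrt{V_\star},\ \beta(G_0)\right\},\qquad G_0=\min\left\{1,\frac{3V_\star}{16\Lambda_0^2\eta}\right\}.\tag{3.4}$$

**Proof sketch.** A change in the head's norm forces a change in $B\Pi_S$. Since $B\Pi_\perp$ is frozen, the kernel of $B$ then contains a direction that $B_0$ does not annihilate. No later layer can see this direction, although the target depends on it.

Biases and random heads of any variance lead to a qualitative version of (3.4). Call a ReLU network $\theta_\star$ *identifiable* if every parameter vector with the same function arises from it by permuting and positively rescaling hidden neurons. Phuong and Lampert (2020) study this property in deep networks.

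**Proposition 3.5.** *Let the labels come from an identifiable ReLU MLP $\theta_\star$ with trainable hidden biases, in which all weights after the first layer are nonzero. Suppose the features are perfect, $c>0$, the OOD inputs are $\mathcal N(0,I_d)$, and $v_0$ has a density. Then almost surely, every bounded FT trajectory has $\inf_tL_{\rm ood}(\theta(t))>0$.*

### 3.3 When is distortion permanent?

The remaining results allow any tame architecture.

**Assumption 3.6 (well-specified task).** The loss is squared, and $y=f_{\theta_\star}(x)$ both ID and OOD. The feature map $\phi_{B,\psi}(x)=g_\psi(Bx)$ is locally Lipschitz in $(B,\psi)$ as an element of $L^2(P_{\rm id})$ and of $L^2(P_{\rm ood})$. The matrix $H=\mathbb E_{P_{\rm id}}[\phi_\star\phi_\star^\top]$ is invertible, where $\phi_\star=\phi_{B_\star,\psi_\star}$.

**Proposition 3.7.** *Let Assumption 3.6 hold with perfect features, and fix $v_0$. There is a constant $C$ such that, for all large enough $\eta$:*

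*(a) $\inf_tL_{\rm ood}(\theta(t))\le C\eta^{-2}$.*

*(b) If $\theta_\star$ is an isolated zero of $L_{\rm id}$ among parameters with $B\Pi_\perp=B_\star\Pi_\perp$, then $\theta(t)\to\theta_\star$.*

For $\epsilon=0$ and $I_\star>0$, part (a) matches the dependence on $\eta$ in (3.4). Part (b) says that when the ID data determine the parameters locally, FT undoes its own distortion at a finite learning-rate ratio. Rescaling symmetry prevents this in a homogeneous network. Among activations, that is the only universal obstruction.

Call a problem *nondegenerate* if it consists of an MLP with perfect features and a finite training set satisfying Assumption 3.6, with $\mathcal N(0,I_d)$ OOD inputs, $c>0$ and $I_\star>0$.

**Corollary 3.8.** *For a tame, Lipschitz, nonconstant activation $\sigma$, the following are equivalent.*

1. *On every nondegenerate problem with activation $\sigma$, FT from a zero head with $\eta=1$ has $\inf_tL_{\rm ood}(\theta(t))>0$.*
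2. *$\sigma$ is a leaky ReLU.*

The first layer is frozen on $S^\perp$ for every activation. The corollary shows that this fact alone does not make distortion last.

### 3.4 Linear probing then fine-tuning: a guarantee with imperfect features

**Theorem 3.9.** *Fix a problem satisfying Assumption 3.6, and let $\varepsilon=\|(B_0,\psi_0)-(B_\star,\psi_\star)\|$. For small enough $\varepsilon$, with asymptotic notation as $\varepsilon\to0$:*

*(a) LP has ID and OOD errors $O(\varepsilon^2)$.*

*(b) LP-FT converges to a point with ID error exactly zero, and $\sup_tL_{\rm ood}(\theta(t))=o(1)$. If $L_{\rm id}$ is semialgebraic, this supremum is $O(\varepsilon^\kappa)$ for some $\kappa>0$.*

*(c) LP-FT reaches ID error $o(\varepsilon^2)$ at a finite time. Until that time it is never farther from $\theta_\star$ than the linear probe is, so its OOD error is $O(\varepsilon^2)$.*

LP has positive ID error whenever the target is outside the span of the pretrained features. In that case, for small $\varepsilon$, LP-FT is strictly better than LP in-distribution. Whenever (3.4) applies with $I_\star>0$, the ratio of its OOD error to the best OOD error of FT also tends to zero.

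## 4 Related work and discussion

**Feature distortion.** The frozen block $B\Pi_\perp$, and the idea of combining it with a conservation law, are due to Kumar et al. (2022a). Lee et al. (2023) construct two-layer instances on which tuning one layer beats tuning both. Shachaf et al. (2021) and Tomihari and Sato (2024) study fine-tuning in linear or kernel regimes.

The closest nonlinear results concern two-layer ReLU networks. For clustered data, Ke et al. (2024) show that a random head reduces the alignment of some neuron during an initial time interval, and that probing first prevents this. Boursier and Flammarion (2026) show that an infinitely fast head lets the network learn one missing neuron. They observe that LP-FT only delays distortion in their setting. This is consistent with Theorem 3.9, since a missing neuron is not a small feature error. To our knowledge, OOD lower bounds along the trajectory were not previously known for nonlinear networks of arbitrary depth.

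**Related observations.** Kumar et al. (2022b) report that SGD fine-tuning does poorly OOD when first-layer gradients dominate, and that freezing that layer helps. Assumption 3.1 describes a similar imbalance, although their networks are not homogeneous. Kang et al. (2024) study the tendency of OOD predictions to revert to a constant.

**Techniques.** Lazy-training analyses assume a surjective or constant-rank Jacobian for their long-time results (Chizat et al., 2019). Two-timescale analyses usually take the head, in which the loss is convex, as the fast variable (Marion and Berthier, 2023). Our fast variable is the first layer.

Lemma A.2 adapts the curve-selection arguments used for asymptotic critical values (Kurdyka et al., 2000; D'Acunto, 2000). Ji and Telgarsky (2020) use related estimates to prove directional convergence. Theorem 3.9 applies the classical stability argument for minima (Absil and Kurdyka, 2006) and the semismoothness of tame functions (Bolte et al., 2009). Proposition 3.5 uses the convexity that underlies weight balancing (Saul, 2023).

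Conservation laws are classified by Marcotte et al. (2023), Tran et al. (2026) and the preprint *Beyond Homogeneity*. The absence of such laws for tanh or GELU blocks the proof of Kumar et al. (2022a). Corollary 3.8 shows that the conclusion fails as well.

**Limitations.** The constants in Theorem 3.2 are not explicit, and the data and architecture are fixed as $d$ grows. Total erasure is proved for homogeneous trunks and vanishing heads. The bound (3.4) degrades exponentially with depth, and Theorem 3.9 is local. We do not claim that FT always reaches zero ID error.

## 5 Conclusion

Feature distortion occurs in ReLU networks of every depth, and in high dimension it can remove all the benefit of pretraining outside the training span. Rescaling symmetry makes it permanent, and probing first avoids it when the features are good. It remains open whether total erasure holds when the dimension of the training span grows with $d$, and what replaces it under normalization layers or adaptive optimizers.

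## References

- Absil, Kurdyka (2006). On the stable equilibrium points of gradient systems. *Systems Control Lett.* 55.
- *Beyond Homogeneity: A Classification of Conservation Laws in Neural Networks.* arXiv:2612.50600.
- Bolte, Daniilidis, Lewis (2009). Tame functions are semismooth. *Math. Program.* 117.
- Bolte, Daniilidis, Lewis, Shiota (2007). Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.
- Boursier, Flammarion (2026). Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667.
- Chizat, Oyallon, Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- Comte, Lion, Rolin (2000). Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44.
- D'Acunto (2000). Valeurs critiques asymptotiques d'une fonction définissable dans une structure o-minimale. *Ann. Polon. Math.* 75.
- Davis, Drusvyatskiy, Kakade, Lee (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
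- Dosovitskiy et al. (2021). An image is worth 16x16 words. *ICLR*.
- van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- Du, Hu, Lee (2018). Algorithmic regularization in learning deep homogeneous models. *NeurIPS*.
- Ji, Telgarsky (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kang, Setlur, Tomlin, Levine (2024). Deep neural networks tend to extrapolate predictably. *ICLR*.
- Ke, Hou, Oh, Fanti (2024). Characterizing the training dynamics of private fine-tuning with Langevin diffusion. arXiv:2402.18905.
- Kumar, Raghunathan, Jones, Ma, Liang (2022a). Fine-tuning can distort pretrained features and underperform out-of-distribution. *ICLR*.
- Kumar, Shen, Bubeck, Gunasekar (2022b). How to fine-tune vision models with SGD. arXiv:2211.09359.
- Kurdyka, Orro, Simon (2000). Semialgebraic Sard theorem for generalized critical values. *J. Differential Geom.* 56.
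- Lee et al. (2023). Surgical fine-tuning improves adaptation to distribution shifts. *ICLR*.
- Marcotte, Gribonval, Peyré (2023). Abide by the law and follow the flow. arXiv:2307.00144.
- Marion, Berthier (2023). Leveraging the two timescale regime to demonstrate convergence of neural networks. arXiv:2304.09576.
- Phuong, Lampert (2020). Functional vs. parametric equivalence of ReLU networks. *ICLR*.
- Saul (2023). Weight-balancing fixes and flows for deep learning. *TMLR*.
- Shachaf, Brutzkus, Globerson (2021). A theoretical analysis of fine-tuning with linear teachers. arXiv:2107.01641.
- Speissegger (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508.
- Tomihari, Sato (2024). Understanding linear probing then fine-tuning language models from NTK perspective. arXiv:2405.16747.
- Tran et al. (2026). Conservation laws for modern neural architectures. arXiv:2606.17816.

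## A Proofs for Section 3

### A.1 Preliminaries on tame functions and invariants

The set $\partial\Phi(\theta)$ is the convex hull of the limits of gradients of $\Phi$ at points tending to $\theta$. We use three published facts.

**(T1)** (van den Dries, 1998.) Sets defined from tame sets by first-order formulas are tame. A tame subset of $\mathbb R$ is a finite union of points and intervals. A tame family of nonempty sets has a tame selection. A tame function of one variable is piecewise $C^1$ and monotone, with finitely many pieces. The same statements hold for semialgebraic sets, and a semialgebraic function of one variable grows at most polynomially at infinity.

**(T2)** (Davis et al., 2020.) Let $\Phi$ be tame and locally Lipschitz, and let $\theta(s)$ be absolutely continuous. For almost every $s$, we have $\frac{d}{ds}\Phi(\theta(s))=\langle p,\theta'(s)\rangle$ for all $p\in\partial\Phi(\theta(s))$.

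**(T3)** (Bolte et al., 2007.) Suppose also that $\Phi(\theta_\star)=0$. There are a neighborhood $\mathcal O$ of $\theta_\star$, a level $\ell_0>0$, and a continuous increasing function $\chi$ on $[0,\ell_0)$ with $\chi(0)=0$, of class $C^1$ on $(0,\ell_0)$, such that
$$\chi'(\Phi(\theta))\,\|p\|\ge1\qquad\text{whenever }\theta\in\mathcal O,\ 0<\Phi(\theta)<\ell_0,\ p\in\partial\Phi(\theta).$$
For semialgebraic $\Phi$, we can take $\chi$ to be a multiple of a positive power.

By (T1) and Carathéodory's theorem, the graph of $\partial\Phi$ is tame, and it is semialgebraic if $\Phi$ is. We also use the following consequence of (T1), as $s\to\infty$ or as $s\downarrow0$:
$$\varphi\text{ tame and bounded}\quad\Longrightarrow\quad s\varphi'(s)\to0.\tag{A.1}$$
Indeed, $s\varphi'(s)$ is eventually monotone, so it has a limit in $[-\infty,\infty]$. A nonzero limit would make $\varphi$ unbounded after integration.

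**Lemma A.1.** *Along (3.1):*

1. *$B(t)\Pi_\perp=e^{-\lambda t}B_0\Pi_\perp$.*
2. *If $\eta=1$, the energy $\mathcal E=L_{\rm id}+\frac\lambda2\|\theta\|^2$ satisfies $\dot{\mathcal E}=-\|\dot\theta\|^2$ almost everywhere.*
3. *If the trunk is homogeneous, $e^{2\lambda t}(\|B\Pi_S\|^2-\|v\|^2/\eta)$ is constant. In a leaky ReLU MLP with $\lambda=0$, each $\|W_l\|^2-\|v\|^2/\eta$ is constant.*

*Proof.* The loss depends on $B$ only through $B\Pi_S$. So every subgradient $p=(p_B,p_\psi,p_v)$ has $p_B\Pi_\perp=0$, which gives item 1. Item 2 follows from (T2).

Suppose $L_{\rm id}$ is invariant under $\theta\mapsto e^{sK}\theta$ for a diagonal matrix $K$. Then
$$\langle p,K\theta\rangle=0\qquad\text{for all }p\in\partial L_{\rm id}(\theta).\tag{A.2}$$
This holds at points of differentiability and passes to limits and convex combinations. For the symmetry $(B,v)\mapsto(e^sB,e^{-s}v)$, it gives $\langle p_B,B\Pi_S\rangle=\langle p_v,v\rangle$. Differentiating the first quantity in item 3 now gives zero. The symmetry $(W_l,v)\mapsto(e^sW_l,e^{-s}v)$ gives the second claim. ∎

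### A.2 The high-dimensional theorem

**Lemma A.2 (no radial slope at infinity).** *Let $\Phi(U,w)$ be tame and locally Lipschitz. For every $R\ge1$ there is $\rho(R)<\infty$ with the following property. If $(P,q)\in\partial\Phi(U,w)$, $\|U\|>\rho(R)$, and*
$$\max\big\{|\Phi(U,w)|,\ \|w\|,\ \|q\|,\ \|U\|\|P\|\big\}\le R,\tag{A.3}$$
*then $|\langle U,P\rangle|\le1/R$. If $\Phi$ is semialgebraic, $\rho$ grows at most polynomially.*

*Proof.* Let $Z_R$ be the set of $(U,w,P,q)$ with $(P,q)\in\partial\Phi(U,w)$ that satisfy (A.3) and $|\langle U,P\rangle|>1/R$. Let $\rho(R)$ be the supremum of $\|U\|$ over $Z_R$, or $0$ if $Z_R$ is empty.

Suppose $\rho(R)=\infty$. The values of $\|U\|$ on $Z_R$ form an unbounded tame subset of $\mathbb R$, which contains a half-line. By (T1), there is a tame curve $(U(s),w(s),P(s),q(s))\in Z_R$ with $\|U(s)\|=s$, and it is $C^1$ for large $s$.

Write $U(s)=s\,E(s)$, so that $sU'=U+s^2E'$. By (T2), for almost every large $s$,
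$$s\,\frac{d}{ds}\Phi(U(s),w(s))=\langle P,U\rangle+\langle sP,\,sE'\rangle+\langle q,\,sw'\rangle .$$
The functions $\Phi(U(s),w(s))$, $E(s)$ and $w(s)$ are tame and bounded. By (A.1), the left side, $sE'$ and $sw'$ all tend to zero. Since $\|sP\|\le R$ and $\|q\|\le R$, we get $\langle P,U\rangle\to0$ along these $s$. This contradicts the definition of $Z_R$.

So $\rho(R)$ is finite. If $\Phi$ is semialgebraic then so is $\rho$, and (T1) bounds its growth. ∎

**Proof of Theorem 3.2.** Put $w=(\psi,v)$, $A=B\Pi_S$ and $U=\sqrt d\,BF$, so $\|U\|=\sqrt d\,\|A\|$. Then
$$L_{\rm id}(\theta)=\Phi(U,w),\qquad \Phi(U,w)=\mathbb E\,\ell\big(v^\top g_\psi(Uz),y\big),$$
and $\Phi$ does not depend on $d$. It is tame and locally Lipschitz, since $\Phi(U,w)=L_{\rm id}(UF^\top/\sqrt d,w)$.

The map $\theta\mapsto(U,w)$ is a linear surjection. Hence, for almost every $t$,
$$-\dot\theta-\lambda\theta=(\sqrt d\,PF^\top,\ q)\qquad\text{for some }(P,q)\in\partial\Phi(U,w).\tag{A.4}$$
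In particular,
$$\frac{d}{dt}\|A\|^2=-2\langle U,P\rangle-2\lambda\|A\|^2.\tag{A.5}$$

Let $1\le T\le J$, where $J$ is a threshold to be chosen. Below, constants do not depend on $d$, $T$ or $J$.

**Step 1: Energy bounds.** Assumption 3.1 and $\|B_0\|^2=k$ give $\mathcal E(0)\le C$. By Lemma A.1 and Cauchy–Schwarz,
$$\int_0^\infty\|\dot\theta\|^2dt\le C,\qquad 0\le L_{\rm id}(\theta(t))\le C,\qquad \sup_{t\le T}\|\theta(t)\|\le C\sqrt T.\tag{A.6}$$

**Step 2: Slow times.** Suppose $t\le T$ and $\|\dot\theta(t)\|\le J$. The vector in (A.4) then has norm at most $CJ$. Therefore
$$\|q\|\le CJ,\qquad \|U\|\|P\|=\|A\|\cdot\sqrt d\,\|P\|\le CJ^{3/2}.$$
So (A.3) holds with $R=C_1J^2$ for a constant $C_1\ge1$. If also $\|U\|>\rho(R)$, then Lemma A.2 and (A.5) give $\frac d{dt}\|A\|^2\le2/R$.

**Step 3: Fast times.** If $t\le T$ and $\|\dot\theta(t)\|>J$, then
$$\frac d{dt}\|A\|^2\le2\|A\|\|\dot\theta\|\le\frac{C\sqrt T}{J}\|\dot\theta\|^2 .$$

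**Step 4: Integration.** Let $r=\max\{\|U_0\|,\rho(R)\}$. For $t\le T$, integrate Steps 2 and 3 from the last time $t_0\le t$ at which $\|U\|\le r$. By (A.6),
$$\sup_{t\le T}\|A(t)\|^2\le\frac{r^2}{d}+\frac{2T}{R}+\frac{C\sqrt T}{J}\le\frac{C+\rho(C_1J^2)^2}{d}+\frac{C\sqrt T}{J}.\tag{A.7}$$
Letting $d\to\infty$ and then $J\to\infty$ proves (a).

**Step 5: From the first layer to the predictions.** Let the trunk be homogeneous. Lemma A.1 gives
$$\|v(t)\|^2=\|A(t)\|^2+e^{-2\lambda t}\big(\|v_0\|^2-\|A(0)\|^2\big)\le\|A(t)\|^2+\|v_0\|^2.\tag{A.8}$$
Let $\Lambda(M)=\sup_{\|\psi\|\le M}\operatorname{Lip}(g_\psi)$. This is finite, because homogeneity reduces the Lipschitz constant to that on the unit ball. By Lemma A.1,
$$|f_t(x)-f_t(\Pi_Sx)|\le\|v(t)\|\,\Lambda(\|\theta(t)\|)\,e^{-\lambda t}\,\|B_0\Pi_\perp x\|.\tag{A.9}$$
Together with (a), (A.6) and (A.8), this proves (b) for finite $T$.

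If $\lambda>0$, then $\|\theta(t)\|^2\le2\mathcal E(0)/\lambda$ for all $t$. So for $t\ge T$, the coefficient in (A.9) is at most $Ce^{-\lambda T}$. Letting $d\to\infty$ and then $T\to\infty$ gives (3.2) at all times.

**Step 6: Polynomial rates.** In the semialgebraic case, there are $N,N'>0$ such that $C+\rho(C_1J^2)^2\le J^N$ for large $J$, and $\Lambda(C\sqrt T)\le C'T^{N'}$ for $T\ge1$.

Take $J=d^{1/(N+1)}$ and $T=d^\gamma$ with $\gamma\le1/(N+1)$. For $v_0=0$, (A.7) and (A.8) give $\|v(t)\|^2\le C\sqrt T/J$ on $[0,T]$. The coefficient in (A.9) is therefore at most
$$C\,d^{\,\gamma(N'+1/4)-1/(2N+2)}.$$
For small enough $\gamma$ and large $d$, this is at most $d^{-\gamma}$. ∎

**Proof of Corollary 3.3.** By (3.2), $f_t(x)$ is within $o(1)$ of $f_t(\Pi_Sx)$ in $L^2(P_{\rm ood})$, uniformly in $t\le T$. Every function of $\Pi_Sx$ has error at least $\mathbb E\operatorname{Var}(y\mid\Pi_Sx)$. The triangle inequality gives the first claim.

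In the Gaussian case, let $y'=v_\star^\top g_{\psi_\star}(B_\star\Pi_\perp x)$. Then $y'$ is independent of $\Pi_Sx$, and $\|y-y'\|_{L^2}\le C\|B_\star\Pi_S\|=O(d^{-1/2})$. The law of $y$ does not depend on $d$. Hence $\mathbb E\operatorname{Var}(y\mid\Pi_Sx)=\operatorname{Var}(y)-o(1)$.

With perfect features, LP solves $\dot v=-2H(v-v_\star)$, where $H$ is the ID second moment of the features. Neither $H$ nor the OOD second moment depends on $d$, which gives the last claim. ∎

### A.3 Lower bounds in fixed dimension

**Lemma A.3.** *In the setting of Section 3.2.3, if $f$ is constant along a unit vector $\xi$, then $\mathbb E(f(x)-y)^2\ge I_\star\|B_\star\xi\|^2$.*

*Proof.* Write $B_\star\xi=su$ with $\|u\|=1$ and $0\le s\le1$. Obtain $x'$ from $x$ by resampling its coordinate along $\xi$, and put $z=B_\star x$ and $z'=B_\star x'$. Then
$$\mathbb E(f-y)^2\ge\mathbb E\operatorname{Var}(y\mid x-\xi\xi^\top x)=\tfrac12\mathbb E\big(h_\star(z)-h_\star(z')\big)^2 .$$
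The vectors $z$ and $z'$ are standard Gaussians with cross-covariance $I-s^2uu^\top$. So they share their component $z_\perp$ orthogonal to $u$, and their coordinates along $u$ have correlation $1-s^2$.

Expand $h_\star(z)=\sum_ja_j(z_\perp)\mathrm{He}_j(u^\top z)$ in orthonormal Hermite polynomials. The right side above equals
$$\sum_{j\ge1}\big(1-(1-s^2)^j\big)\mathbb E a_j^2\ \ge\ s^2\sum_{j\ge1}\mathbb Ea_j^2=s^2\,\mathbb E\operatorname{Var}(h_\star(z)\mid z_\perp)\ \ge\ s^2I_\star.\qquad∎$$

**Proof of Theorem 3.4.** Fix $t$. Put $G=(\|v(t)\|^2-\|v_0\|^2)/\eta$ and $\Delta=B(t)-B_0$.

**Step 1: The first layer has moved.** Lemma A.1 gives $\Delta\Pi_\perp=0$ and $\|B(t)\Pi_S\|^2=a^2+G$. Since $\Delta$ has $k$ rows,
$$\nu:=\|\Delta\|_{\rm op}\ge\|\Delta\|/\sqrt k\ge\delta(G).$$
If $\nu=0$, then (3.3) is trivial. Otherwise, choose a unit vector $e\in S$ with $\|\Delta e\|=\nu$.

**Step 2: A direction the network cannot see.** The pseudoinverse $M$ of $B_0\Pi_\perp$ has norm $1/c$ and range in $S^\perp$. It satisfies $B(t)M=I$ and $\Delta M=0$. Put $\xi=e-MB(t)e$. Then
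$$B(t)\xi=0,\qquad B_0\xi=-\Delta e .$$
The rows of $B_0$ are orthonormal, so $\|B_0e\|\le\sqrt{1-c^2}$. Hence
$$\|\xi\|^2\le1+\frac{(\sqrt{1-c^2}+\nu)^2}{c^2}\le\frac{(1+\nu)^2}{c^2}.$$
It follows that $\|B_\star\xi\|/\|\xi\|\ge c\nu/(1+\nu)-\epsilon$. The function $f_t$ is constant along $\xi$, so Lemma A.3 gives (3.3).

**Step 3: A small head also fails.** If $G\ge G_0$, then (3.4) follows because $\beta$ is nondecreasing on $[0,\infty)$.

If $G<G_0$, Lemma A.1 gives $\|W_l(t)\|^2\le\|W_l(0)\|^2+1$ for every $l$. Also $\|v(t)\|^2\le\|v_0\|^2+\eta G_0\le V_\star/(4\Lambda_0^2)$. So $\operatorname{Lip}(f_t)\le\sqrt{V_\star}/2$, and the Gaussian Poincaré inequality gives $\operatorname{Var}f_t\le V_\star/4$. Therefore
$$\sqrt{L_{\rm ood}}\ge\sqrt{\operatorname{Var}y}-\sqrt{\operatorname{Var}f_t}\ge\tfrac12\sqrt{V_\star}.\qquad∎$$

**Proof of Proposition 3.5.** Let $s$ be a vector indexed by the hidden neurons. Obtain $\theta^s$ from $\theta$ by multiplying the incoming weights and bias of each neuron $j$ by $e^{s_j}$, and its outgoing weights by $e^{-s_j}$. This preserves the function. By (A.2), FT conserves
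$$Q_j(\theta)=\|\text{incoming weights and bias of }j\|^2-\|\text{outgoing weights of }j\|^2 .$$

Suppose a bounded trajectory has $\inf_tL_{\rm ood}=0$. Then some point $\bar\theta$ of its closure computes the target. By identifiability, $\bar\theta=(\pi\theta_\star)^s$ for a permutation $\pi$ and some $s$. The matrix $\bar B\Pi_\perp=B_\star\Pi_\perp$ has independent rows, so $\pi$ fixes the first layer and $s$ vanishes on it. Conservation gives
$$\nabla\Psi_\pi(s)=Q(\theta(0)),\qquad\text{where }\ \Psi_\pi(s)=\tfrac12\|(\pi\theta_\star)^s\|^2.\tag{A.10}$$

The Hessian of $\Psi_\pi$ is a weighted Laplacian of the graph of hidden neurons plus a nonnegative diagonal matrix. All edge weights are positive, and the diagonal term is positive on the first layer. So the Hessian is positive definite, and $\nabla\Psi_\pi$ is a diffeomorphism onto an open set.

Write the Hessian as $\alpha I-N$, where $\alpha$ is its largest eigenvalue. The entries of $N$ are nonnegative and its eigenvalues lie in $[0,\alpha)$. By the Neumann series, entry $(i,j)$ of the inverse Hessian is positive whenever $i=j$ or a path joins $i$ to $j$. Choose such a pair with $i$ in the first hidden layer and $j$ in the last.

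The vector $Q(\theta(0))$ depends on $v_{0,j}$ only through the term $-v_{0,j}^2$ in coordinate $j$. So on the open set of heads for which (A.10) is solvable, its solution is smooth and
$$\frac{\partial s_i}{\partial v_{0,j}}=-2v_{0,j}\big[(\nabla^2\Psi_\pi)^{-1}\big]_{ij}.$$
This is nonzero when $v_{0,j}\neq0$. Hence $s_i=0$ only on a null set of heads. A union over the finitely many $\pi$ completes the proof. ∎

### A.4 Learning rates and activations

Under Assumption 3.6, the function $\Gamma=\sqrt{L_{\rm id}}$ is tame and locally Lipschitz, and $\partial L_{\rm id}=2\Gamma\,\partial\Gamma$. On bounded sets, both errors are at most $C\|\theta-\theta_\star\|^2$. The head component of every subgradient is $2\,\mathbb E[(f_\theta-y)\phi_{B,\psi}]$, because this partial derivative is continuous.

**Proof of Proposition 3.7.** (a) Use the time $s=\eta t$. Let $\mu=\lambda_{\min}(H)$ and $e=v-v_\star$. Let $b(s)$ be the largest distance of $(B,\psi)$ from $(B_\star,\psi_\star)$ up to time $s$.

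Choose $b_0>0$ so that $\mathbb E[\phi\phi^\top]\succeq\frac\mu2I$ at distances up to $b_0$. While $b\le b_0$,
$$\frac{de}{ds}=-2\,\mathbb E[\phi\phi^\top]e+O(b),\qquad\text{so}\qquad\|e(s)\|\le \exp(-\mu s)\|e(0)\|+Cb(s).$$
In particular $\theta$ stays bounded, and $(B,\psi)$ has speed at most $C\Gamma/\eta\le C(\|e\|+b)/\eta$. Integrating gives
$$b(s)\le\frac C\eta\big(1+s\,b(s)\big).$$
Let $s_1=(\log\eta)/\mu$. For large $\eta$ and $s\le s_1$, this implies $b(s)\le2C/\eta<b_0$. By continuity, the estimates hold up to $s_1$. At that time $\|\theta-\theta_\star\|\le C/\eta$, which proves (a).

(b) Inside the affine space $\{B\Pi_\perp=B_\star\Pi_\perp\}$, take a closed ball around $\theta_\star$ that lies in the set $\mathcal O$ of (T3) and contains no other zero of $L_{\rm id}$. Choose $\ell_1\in(0,\ell_0)$ below the minimum of $L_{\rm id}$ on its boundary.

For large $\eta$, the trajectory is in this ball at time $s_1$, with loss below $\ell_1$. By (T2), $\dot L_{\rm id}\le-\|p\|^2$ for the subgradient $p$ that drives the flow. So the trajectory stays in the ball.

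If the loss had a positive limit, (T3) would bound $\|p\|$ away from zero, and the loss would become negative. Thus $L_{\rm id}\to0$, and compactness gives $\theta(t)\to\theta_\star$. ∎

**Proof of Corollary 3.8.** For a leaky ReLU, apply (3.4) with $\epsilon=0$. The bound is positive because $c>0$ and $V_\star\ge I_\star>0$.

Now let $\sigma$ not be a leaky ReLU. It is $C^1$ outside a finite set. Suppose that outside this set, all the vectors $(\sigma(z),z\sigma'(z))$ lie on one line through the origin. Since $\sigma\not\equiv0$, we then have $z\sigma'=q\sigma$ for a constant $q$. By continuity, $\sigma(z)/|z|^q$ is constant on each half-line. The Lipschitz condition forces $q\in\{0,1\}$, so $\sigma$ is constant or a leaky ReLU, a contradiction. Hence two points $z_1,z_2$ give independent vectors.

Take one neuron with $d=3$, $B_\star=(1,1,0)/\sqrt2$ and $v_\star=1$. Use the training inputs $\sqrt2\,z_1e_1$ and $\sqrt2\,z_2e_1$. This problem is nondegenerate: $H>0$, $c=1/\sqrt2$, and $I_\star=\operatorname{Var}\sigma(z)>0$.

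With $u=\sqrt2\,Be_1$, the two training outputs are $v\sigma(uz_i)$. Their Jacobian at $(v,u)=(1,1)$ has rows $(\sigma(z_i),z_i\sigma'(z_i))$, so it is invertible. Proposition 3.7(b) gives an $\eta$ for which FT from a zero head converges to $\theta_\star$.

Finally, consider the same problem with $v_\star=\eta^{-1/2}$ and equal learning rates. The substitutions $v=\eta^{-1/2}\tilde v$ and $t=\eta\tilde t$ turn its flow into the one just analyzed. So its OOD error tends to zero. ∎

### A.5 LP-FT

**Proof of Theorem 3.9.** (a) Let $\phi_0$ be the pretrained feature map. For small $\varepsilon$, the matrix $H_0=\mathbb E[\phi_0\phi_0^\top]$ has a uniformly bounded inverse. LP converges to
$$v_{\rm lp}=v_\star+H_0^{-1}\,\mathbb E[\phi_0(\phi_\star-\phi_0)^\top]\,v_\star=v_\star+O(\varepsilon).$$
So LP-FT starts at distance $r=O(\varepsilon)$ from $\theta_\star$, and both errors there are $O(\varepsilon^2)$.

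(b) If the loss reaches zero, Lemma A.1 shows that the trajectory stops. While the loss is positive and $\theta\in\mathcal O$, (T3) gives
$$-\frac d{dt}\chi(L_{\rm id})=\chi'(L_{\rm id})\|\dot\theta\|^2\ge\|\dot\theta\|.$$
So the length travelled before leaving $\mathcal O$ is at most $\chi(C\varepsilon^2)$. For small $\varepsilon$, the trajectory therefore never leaves $\mathcal O$. It converges, and
$$\sup_t\|\theta(t)-\theta_\star\|\le C\varepsilon+\chi(C\varepsilon^2).$$
As in Proposition 3.7(b), the limiting loss is zero. The OOD bounds follow from the last display and the form of $\chi$.

(c) Define
$$\omega(\varrho)=\sup\left\{\frac{|\langle p,\theta-\theta_\star\rangle-\Gamma(\theta)|}{\|\theta-\theta_\star\|}:\ 0<\|\theta-\theta_\star\|\le\varrho,\ p\in\partial\Gamma(\theta)\right\}.$$
We claim that $\omega(\varrho)\to0$ as $\varrho\downarrow0$. This is the semismoothness of $\Gamma$ (Bolte et al., 2009), and we include the short argument.

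If the claim fails, (T1) gives tame curves $\theta(s)=\theta_\star+s\,u(s)$ and $p(s)\in\partial\Gamma(\theta(s))$, with $\|u(s)\|=1$, along which the ratio stays above a positive constant as $s\downarrow0$. By (T2), for almost every small $s$,
$$s\frac d{ds}\frac{\Gamma(\theta(s))}{s}=\langle p,u\rangle-\frac{\Gamma(\theta(s))}{s}+\langle p,su'\rangle .$$
The functions $\Gamma(\theta(s))/s$, $u$ and $p$ are bounded. By (A.1), the left side and the last term tend to zero, which is a contradiction.

If $r=0$, there is nothing to prove. Otherwise, let $\tau$ be the first time at which $\Gamma\le2r\,\omega(2r)+r^2$. It is finite by (b). For almost every $t<\tau$ with $\|\theta-\theta_\star\|\le2r$, there is $p\in\partial\Gamma(\theta)$ with
$$\frac d{dt}\,\tfrac12\|\theta-\theta_\star\|^2=-2\Gamma\,\langle p,\theta-\theta_\star\rangle\le-2\Gamma\big(\Gamma-2r\,\omega(2r)\big)\le0 .$$
So $\|\theta(t)-\theta_\star\|\le r$ on $[0,\tau]$, and the OOD error there is $O(\varepsilon^2)$. At time $\tau$, the ID error is at most $(2r\,\omega(2r)+r^2)^2=o(\varepsilon^2)$. ∎
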